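\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\bill}{bill}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dist}{dist}

\title{Robust Random-Order Algorithms\\ for Covering Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
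We consider online Covering Integer Programs (CIPs), in which $n$ constraints on $m$ variables arrive one at a time and each must be satisfied on arrival. The known competitive ratios are $O(\log m\log n)$ in adversarial order and $O(\log mn)$ in random order. We ask what happens when random-order (``green'') constraints are mixed with arbitrarily many adversarial (``red'') ones and the colors are hidden, as in the Byzantine secretary model.

For CIPs without upper bounds on the variables, which include weighted set cover, we give a randomized polynomial-time algorithm of expected cost
\[
O(\log d\Delta)\cdot\OPT(\text{green})+O(\log d\log\Delta)\cdot\OPT(\text{red}).
\]
Here $d,\Delta\ge2$ bound the row and column sparsity, and both sets of constraints are fixed in advance. For $d=\Delta$ the first factor is optimal and the second is optimal up to $O(\log\log d)$. The guarantee is local: the algorithm bills its cost to the arriving constraints, and every fixed set of constraints that arrives in random relative order pays in expectation $O(\log d\Delta)$ times \emph{its own} optimum, whatever an adversary who sees the past inserts around it. The algorithm needs no arrival times and no estimate of the optimum. On sparse instances it improves the random-order bound even without red constraints.

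The same method applies to non-metric facility location. A second algorithm, which uses the arrival times of the Byzantine model and a bound on $n$, handles $0/1$ variables with arbitrary nonnegative coefficients. Its green factor is the same, and its red factor is $O(\log d\log dn)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many online problems ask us to buy resources so as to meet demands that are revealed over time. The basic model is the \emph{covering integer program} (CIP)
\begin{equation}\label{eq:cip}
\min\{\ip{c}{z}\mid Az\ge\mathbf 1,\ z\in\mathbb Z_{\ge0}^m\},
\end{equation}
where the costs $c$ are positive and the rows of $A\in[0,1]^{n\times m}$ arrive one at a time. Each row must be satisfied when it arrives, and variables can only be increased. Weighted set cover is the case $A\in\{0,1\}^{n\times m}$.

The order of the rows matters. In adversarial order the competitive ratio is $O(\log m\log n)$~\cite{AAABN09,BN09,GN14}, which is tight up to doubly logarithmic factors~\cite{Lev26}. In uniformly random order, Gupta, Kehne and Levin~\cite{GKL21} obtained $O(\log mn)$. For polynomially many variables this matches the best offline approximation up to a constant. Their analysis treats every arrival as a random sample of the remaining input, so it does not apply when some arrivals are not random.

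The \emph{Byzantine secretary} model~\cite{BGSZ20,KM20} was introduced to study such inputs. Green requests arrive at independent uniform times in $[0,1]$, red requests arrive when the adversary likes, and the colors are hidden. Argue, Gupta, Molinaro and Singla~\cite{AGMS22} showed that \emph{packing} programs with large budgets can be solved in this model, with a guarantee that refers only to the green optimum. They also asked how, more generally, algorithms that rely on stochastic assumptions can be made to degrade gracefully under corruption; see also~\cite[\S5.2.2]{GS20}.

Covering brings a difficulty that packing does not have. A packing algorithm may reject a red request, and it is paid for those it accepts. A covering algorithm has to serve every red request, and each one can steer it towards purchases that are useless for the green ones. We ask:
\begin{quote}
\emph{Can the random-order part of an online covering instance be served as cheaply as if it were alone, however much adversarial input is mixed into it?}
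\end{quote}
We show that it can, up to constant factors in the known guarantees. For the program~\eqref{eq:cip} this holds even without the arrival times that the Byzantine model provides.

\subsection{Our Results}

For a set $P$ of constraints, let $\OPT(P)$ be the least cost of satisfying $P$ alone. Let $d_P$ and $\Delta_P$ be the largest number of nonzero entries in a row and in a column of the submatrix formed by $P$. Thus $d_P\le m$ and $\Delta_P\le|P|$.

\begin{definition}[Shuffled Set]\label{def:shuffled}
A set $P$ of requests, fixed before the run, is \emph{shuffled} if the following holds for every $t$. Conditioned on everything that happened before step $t$, and on the event that the $t$-th request belongs to $P$, this request is uniformly distributed among the members of $P$ that have not yet arrived.
\end{definition}

The green set of a Byzantine instance is shuffled, and so is each of its subsets. The definition also allows an adversary who watches the algorithm's purchases and decides at each step whether to release the next request of $P$ or one of its own. It therefore includes the adversarial-injection model of~\cite{GKRS20}.

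\medskip\noindent\textbf{CIPs with Adversarial Constraints.}
To say what a part of the input pays, we let the algorithm issue a nonnegative \emph{bill} to each request when it arrives. We always require the expected cost of the algorithm to be at most the expected sum of all bills. We write $\bill(P)$ for the total billed to $P$.

\begin{theorem}[Robust CIPs]\label{thm:main}
There is a randomized polynomial-time online algorithm for~\eqref{eq:cip} with the following guarantees. Let $P$ be any set of constraints fixed before the run. The remaining constraints may be chosen adaptively.
\begin{itemize}
\item[(i)] If $P$ is shuffled, then $\E[\bill(P)]\le O(\log(2d_P\Delta_P))\cdot\OPT(P)$.
\item[(ii)] For any arrival order, even an adaptive one, $\E[\bill(P)]\le O(\log(2d_P)\log(2\Delta_P))\cdot\OPT(P)$.
\end{itemize}
The algorithm uses no arrival times, and it is not given $n$, the sparsities, or an estimate of any optimum.
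\end{theorem}

Neither bound depends on the number, cost or sparsity of the constraints outside $P$. Adding the bounds over a partition of the input gives the following.

\begin{corollary}\label{cor:sum}
Suppose the input to~\eqref{eq:cip} consists of shuffled sets $\cG_1,\dots,\cG_k$ and a set $\cR$ in arbitrary order, all fixed before the run. Suppose each of these sets has row sparsity at most $d$ and column sparsity at most $\Delta$. Then the algorithm, which is not told the partition, has expected cost at most
\[
O(\log(2d\Delta))\cdot\sum_{\ell=1}^k\OPT(\cG_\ell)\;+\;O(\log(2d)\log(2\Delta))\cdot\OPT(\cR).
\]
\end{corollary}

For $d=\Delta$ the first factor is optimal, and the second is optimal up to $O(\log\log d)$, even for algorithms with unlimited running time (Appendix~\ref{app:lower}). With only red constraints we match the bound of Gupta and Nagarajan~\cite{GN14}. With only green constraints we get the ratio $O(\log 2d\Delta)$. The best earlier bound that we know for that case is the smaller of $O(\log mn)$ and $O(\log2d\log2\Delta)$.

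\medskip\noindent\textbf{Non-Metric Facility Location.}
In this problem there are $m$ facilities with opening costs $c_j$. Each client $u$ arrives with arbitrary connection costs $\dist(u,j)\ge0$ and must be connected to an open facility. The known ratios are again $O(\log m\log n)$ in adversarial order~\cite{AAABN06} and $O(\log mn)$ in random order~\cite{GKL24}.

\begin{theorem}[Robust Facility Location]\label{thm:fl}
There is a randomized polynomial-time online algorithm for non-metric facility location such that, for every set $P$ of clients fixed before the run and every nonempty set $X^*$ of facilities,
\[
\E[\bill(P)]\le\beta\cdot c(X^*)+O(1)\cdot\sum_{u\in P}\dist(u,X^*).
\]
Here $\beta=O(\log(2m|P|))$ if $P$ is shuffled, and $\beta=O(\log(2m)\log(2|P|))$ for any order.
\end{theorem}

\noindent\textbf{Box Constraints.}
The exact counterpart of the packing programs in~\cite{AGMS22} has $z\in\{0,1\}^m$. The algorithm of~\cite{GKL21} does not allow such upper bounds. We handle them with a second algorithm, which does use arrival times.

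\begin{theorem}[Robust $0/1$ CIPs]\label{thm:box}
Consider feasible programs~\eqref{eq:cip} with $z\in\{0,1\}^m$ in the Byzantine secretary model, where arrival times are observed and an upper bound $n$ on the number of constraints is known. There is a randomized polynomial-time online algorithm such that, for every set $P$ of constraints fixed before the run:
\begin{itemize}
\item[(i)] if $P$ is green, then $\E[\bill(P)]\le O(\log(2d_P\Delta_P))\cdot\OPT(P)$;
\item[(ii)] for any colors, $\E[\bill(P)]\le O(\log(2d_P)\log(2d_Pn))\cdot\OPT(P)$.
\end{itemize}
\end{theorem}

The factor in (ii) is weaker than the $O(\log2d\log2\Delta)$ that~\cite{GN14} achieves on purely adversarial $0/1$ programs. We do not know whether (i) is possible without arrival times.

\subsection{Our Techniques}

\paragraph{One column at a time.}
Consider unit-cost set cover. Since Theorem~\ref{thm:main} allows anything to happen outside $P$, it is enough to prove it when $P$ is covered by a single set $S$. The algorithm buys $O(1)$ sets in expectation for each uncovered arrival, so we must show that few elements of $P$ arrive uncovered.

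We would like each such arrival to double the probability with which we buy $S$. We do not know $S$, so we double the probabilities of all sets containing the element. To keep the total at $O(1)$ we must also forget old probabilities. Renormalizing after every update, as in~\cite{GKL21}, lets unrelated red elements erase what has been learned about $S$. Never forgetting leads to the adversarial bound.

\paragraph{Each row forgets at its own rate.}
When element $i$ arrives, we discount the probabilities used at an earlier step $s$ by $e^{-H}$. Here $H$ is the total probability that has been placed, from step $s$ onward, on sets \emph{containing $i$}. This rule has two consequences.

First, the discounted probabilities of the sets containing $i$ sum to at most one, whatever the history. So we can afford to multiply them by a constant.

Second, the adversary can make $i$ forget only by inducing purchases that are likely to cover $i$. Let $N$ and $N'$ count the uncovered, unseen elements of $P$ just before two consecutive uncovered arrivals from $P$. An element survives purchases of total probability $H$ with probability at most $e^{-H}$, and the second arrival is a uniformly random survivor. This gives $\E[N'e^{H}]\le N$, where $H$ is measured for that survivor between the two arrivals. The expected exponents therefore telescope to at most $\ln|P|$. The probability of $S$ starts at $1/d$ and gains a constant factor at each uncovered arrival, so there are $O(\log d+\log|P|)$ such arrivals in expectation.

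\paragraph{Box constraints.}
With $0/1$ variables, the set of columns that matter to a row changes as its demand is met. The adversary may then wait for some group of columns to be unlucky in the rounding, and afterwards make this the group that matters. We prevent this by delaying the rounding. Weights decay as $1/t$, and a column is bought at the rate at which its weight decays. A weight that is large now then causes purchases now. An exchange argument bounds how many such purchases a row can see before it becomes cheap to satisfy.

\subsection{Further Related Work}

The dichotomy between learning a good solution and covering the remaining input, with the logarithm of the uncovered mass as the measure of progress, is due to~\cite{GKL21}. It was extended in~\cite{GKL24} and related to online convex optimization in~\cite{GMR25}. Those analyses use a potential for the whole instance. Our row-dependent discount is what lets us apply the dichotomy to a single column and a subset of the rows. For arbitrary order we adapt the multiplicative updates and randomized rounding of~\cite{AAABN09,BN09,GN14}. Borst, Eli\'a\v{s} and Venzin~\cite{BEV25} showed that such rounding can withstand adaptive choices from a fixed set of requests. The truncated coefficients of \S\ref{sec:box} are in the spirit of knapsack-cover inequalities~\cite{CFLP00}.

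For packing, Ghuge, Singla and Wang~\cite{GSW25} improved the constant factor of~\cite{AGMS22} to $1-\varepsilon$. Mixtures of stochastic and adversarial input have also been studied for convex objectives~\cite{Mol21} and for metric facility location~\cite{KNR23}. Hebbar et al.~\cite{HKLNP26} consider a different form of robustness for online covering, in which the algorithm is given a partly corrupted sample of the input in advance. Doron-Arad and Naor~\cite{DN26} prove a random-order lower bound of $\Omega(m^{1/3})$ for set cover with very many elements. Hence the dependence on $\Delta_P$ in Theorem~\ref{thm:main}(i) cannot simply be dropped.

\section{Byzantine Covering Integer Programs}\label{sec:cip}

In this section we prove Theorem~\ref{thm:main}. For a vector $\alpha$ and a set $X$ of coordinates, write $\alpha(X)=\sum_{j\in X}\alpha_j$. The number of arrivals is bounded, though the algorithm need not know the bound. Running times count operations on real numbers.

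\subsection{Algorithm Outline}

We work with an auxiliary problem that also captures facility location. There are columns $j$ with costs $c_j>0$, each of which can be bought once. Let $X_t$ be the set of columns bought before step $t$.

The request at step $t$ is a finite set $E_t$ of \emph{rows}, and different requests have different rows. Row $i$ has a weight $\pi_i>0$ and a vector $A_i$ with entries in $[0,1]$, of which $d_i$ are nonzero. We put $v_{ij}:=\pi_iA_{ij}/c_j$ and require that
\begin{equation}\label{eq:adm}
\textstyle\sum_{i\in E_t}v_{ij}\le1\qquad\text{for every column }j.
\end{equation}
Row $i$ is \emph{open} at step $t$ if $A_i(X_t)<1$. The \emph{penalty} $\pen_t$ is the total weight of the open rows in $E_t$. In our applications, a request can be served directly at cost $O(\pen_t)$.

For a set $P$ of requests, define its \emph{load} on column $j$ by
\[
V_j(P):=\sum_{t:\ E_t\in P,\ j\notin X_t}\ \ \sum_{i\in E_t\text{ open at }t}v_{ij}.
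\]

\begin{theorem}[Load Bounds]\label{thm:load}
At every step $t$, the purchases of Algorithm~\ref{alg:main} have conditional expected cost at most $(2e^5+2)\pen_t$. Let $P$ be a set of requests fixed before the run and let $j$ be a column. Let $d,\Delta\ge1$ be such that every row of $P$ has $d_i\le d$, and at most $\Delta$ requests of $P$ contain a row with $A_{ij}>0$.
\begin{itemize}
\item[(i)] If $P$ is shuffled, then $\E[V_j(P)]\le2\ln d+8\ln\Delta+28$.
\item[(ii)] For any order, $\E[V_j(P)]\le2+(3+2\ln\Delta)\log_2(1+d)$.
\end{itemize}
\end{theorem}

Loads control penalties by dual fitting. Say that a set $X^*$ of columns \emph{handles} row $i$ if $A_i(X^*\setminus X)\ge1$ whenever $A_i(X)<1$. If such a row is open at step $t$, then $\pi_i\le\sum_{j\in X^*\setminus X_t}c_jv_{ij}$. So for every $X^*$, the total penalty of $P$ satisfies
\begin{equation}\label{eq:fit}
\pen(P)\le\sum_{j\in X^*}c_jV_j(P)+\sum_{\substack{\text{rows $i$ of $P$}\\ \text{not handled by }X^*}}\pi_i.
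\end{equation}

We describe the algorithm in \S\ref{sec:alg}, prove the two load bounds in \S\ref{sec:green} and \S\ref{sec:red}, and return to CIPs in \S\ref{sec:reduce}.

\subsection{The Algorithm}\label{sec:alg}

The algorithm stores the vector $p_s$ of purchase probabilities that it used at each step $s$. For any row $i$, whether or not it has arrived, define
\[
H_i(s,t):=\sum_{s\le r<t}\ip{A_i}{p_r}.
\]

\begin{algorithm}[h]
\caption{\textsc{RowDiscount}}\label{alg:main}
\begin{algorithmic}[1]
\For{steps $t=1,2,\dots$}
\State $x\gets\sum_{s<t}p_s$, and $O\gets$ the open rows $i\in E_t$ with $A_i\ne0$.
\State For each $i\in O$, set $w_i\gets\sum_{s<t}e^{-H_i(s,t)/2}\,p_s$.
\State For $j\in X_t$ set $p_{tj}\gets0$. For $j\notin X_t$ set
\[
p_{tj}\gets\min\Big\{1,\ \sum_{i\in O}v_{ij}\Big(e^5w_{ij}+\frac{x_j}{1+\ip{A_i}{x}}+\frac1{d_i}\Big)\Big\}.
\]
\State Buy each column $j$ independently with probability $p_{tj}$.
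\EndFor
\end{algorithmic}
\end{algorithm}

The first term in $p_{tj}$ serves shuffled sets, the second serves sets in arbitrary order, and the third starts both of them off.

\begin{lemma}\label{lem:spend}
At every step, $\sum_jc_jp_{tj}\le(2e^5+2)\pen_t$.
\end{lemma}
\begin{proof}
Fix $i\in O$ and put $h_s=\ip{A_i}{p_s}$. Then
\[
\ip{A_i}{w_i}=\sum_{s<t}h_s\,e^{-(h_s+\dots+h_{t-1})/2}\le\int_0^\infty e^{-u/2}\,du=2,
\]
since the sum is a lower Riemann sum for part of the integral. Because $c_jv_{ij}=\pi_iA_{ij}$, the three terms of row $i$ contribute at most $2e^5\pi_i$, $\pi_i$ and $\pi_i$ to the cost.
\end{proof}

Let $\cF_t$ be the history before step $t$. Let $\bar x_j:=\sum_tp_{tj}$ be the total probability ever placed on column $j$. Since $p_{tj}=0$ once $j$ is bought,
\begin{equation}\label{eq:xbar}
\E[\bar x_j]=\Pr[j\text{ is bought}]\le1.
\end{equation}
The next lemma says that a row is unlikely to stay open while much probability is placed on it.

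\begin{lemma}\label{lem:mart}
For every fixed vector $\alpha$ with entries in $[0,1]$ and every $s$, the process
\[
M_\alpha(s,t):=\exp\Big(\tfrac12\sum_{s\le r<t}\ip{\alpha}{p_r}-\alpha(X_t\setminus X_s)\Big),\qquad t\ge s,
\]
is a nonnegative supermartingale that starts at $1$. This remains true if further columns are added to $X$ by other means.
\end{lemma}
\begin{proof}
Given the history and the current request, the purchase indicators $\xi_j$ are independent with means $p_{tj}$. Since $1-e^{-a}\ge a/2$ on $[0,1]$, we have $\E[e^{-\alpha_j\xi_j}]=1-p_{tj}(1-e^{-\alpha_j})\le e^{-\alpha_jp_{tj}/2}$. Multiply over $j$. Further purchases only decrease the process.
\end{proof}

\subsection{The Load of a Shuffled Set}\label{sec:green}

We prove Theorem~\ref{thm:load}(i). Fix $P$ and $j$, and abbreviate $v_i=v_{ij}$. If $j\notin X_t$, let $U_t$ consist of the rows of $P$ that are open at step $t$ and did not arrive before step $t$. If $j\in X_t$, let $U_t=\emptyset$. Define
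\[
\Phi_t:=\sum_{i\in U_t}v_i\qquad\text{and}\qquad\nu_t:=\sum_{i\in E_t\cap U_t}v_i.
\]
The sets $U_t$ are $\cF_t$-measurable and decreasing. By~\eqref{eq:adm} we have $\Phi_1\le\Delta$ and $\nu_t\le1$. Also $V_j(P)=\sum_t\nu_t$.

The steps with $\Phi_t<1$ contribute less than $1$ to this sum in total. Cut the steps with $\Phi_t\ge1$ into consecutive \emph{blocks}, ending a block as soon as its values $\nu_t$ add up to at least $1$. Let $N$ be the number of completed blocks. There may be one more, incomplete, block. Every block has total less than $2$, and an incomplete block has total less than $1$. Hence
\begin{equation}\label{eq:VN}
V_j(P)\le2N+2\qquad\text{and}\qquad N\le\Delta.
\end{equation}

Let $b_k$ be the first step of block $k$. For a step $t$ in block $k+1$, where $k\ge1$, put $g_i(t):=H_i(b_k,t)/2$. Then row $i$ multiplies the probabilities of the previous block by at least $e^{-g_i(t)}$. The total amount forgotten is
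\[
D:=\sum_{t\text{ in blocks }2,3,\dots}\ \ \sum_{i\in E_t\cap U_t}v_i\,g_i(t).
\]
The first claim shows that there are few blocks unless $D$ is large. It holds for every order.

\begin{claim}\label{clm:learn}
In every run, $5(N-2)\le\ln d+\bar x_j+D$.
\end{claim}
\begin{proof}
We may assume $N\ge2$. If $p_{tj}=1$, then $\Phi_{t+1}=0$. So the minimum with $1$ has no effect in blocks $1,\dots,N-1$. Let $Q_k$ be the sum of $p_{tj}$ over block $k$. The third term of $p_{tj}$ gives $Q_1\ge1/d$.

Suppose $k+1\le N-1$. For $t$ in block $k+1$ and $i\in E_t\cap U_t$ with $v_i>0$, we have $w_{ij}\ge e^{-g_i(t)}Q_k$. With sums taken over all such pairs $(t,i)$,
\[
Q_{k+1}\ge e^5Q_k\sum v_ie^{-g_i(t)}\ge e^5Q_k\exp\Big(-\sum v_ig_i(t)\Big).
\]
The last step uses Jensen's inequality, together with $\sum v_i\ge1$ and $g_i(t)\ge0$. Therefore $\ln Q_{N-1}\ge-\ln d+5(N-2)-D$. On the other hand, $\ln Q_{N-1}\le Q_{N-1}\le\bar x_j$.
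\end{proof}

The second claim charges the forgetting to the decrease of $\Phi$. This is the only place where the order of $P$ is used.

\begin{claim}\label{clm:forget}
If $P$ is shuffled, then $\E[D]\le4\,\E[N]+2+4\ln\Delta$.
\end{claim}
\begin{proof}
Condition on $\cF_t$. This determines whether step $t$ lies in a block, which block it is, and the numbers $g_i(t)$. Suppose $t$ lies in block $k+1$ with $k\ge1$, and put
\[
\ell_t:=\ln\Big(\frac1{\Phi_t}\sum_{i\in U_t}v_ie^{g_i(t)}\Big).
\]
As $P$ is shuffled, all rows of $U_t$ have the same conditional probability $q_t$ of belonging to $E_t$. By Jensen's inequality,
\[
\E\Big[\sum_{i\in E_t\cap U_t}v_ig_i(t)\ \Big|\ \cF_t\Big]=q_t\sum_{i\in U_t}v_ig_i(t)\le q_t\Phi_t\ell_t=\E[\nu_t\ell_t\mid\cF_t].
\]
Thus $\E[D]\le\E[\sum_t\nu_t\ell_t]$, where $t$ ranges over blocks $2,3,\dots$.

For each block $k$ that is started, define
\[
Z_k:=\sup_{t\ge b_k}\ \frac1{\Phi_{b_k}}\sum_{i\in U_{b_k}}v_i\,M_{A_i}(b_k,t).
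\]
Given the history before step $b_k$, Lemma~\ref{lem:mart} shows that $Z_k$ is the supremum of a nonnegative supermartingale started at $1$. So $\ln Z_k\ge0$, and its conditional expectation is at most $1$ by Lemma~\ref{lem:ville}. At most $N+1$ blocks are started, which gives $\E[\sum_k\ln Z_k]\le\E[N]+1$.

Let $\phi_k:=\ln\Phi_{b_k}$ if block $k$ is started, and $\phi_k:=0$ otherwise. This sequence is nonincreasing and lies in $[0,\ln\Delta]$. Take a step $t$ in block $k+1$. Every $i\in U_t$ belongs to $U_{b_k}$ and is open, so $e^{g_i(t)}\le e\cdot M_{A_i}(b_k,t)$. Moreover $\ln\Phi_t\ge\phi_{k+2}$. Hence
\[
\ell_t\le1+\ln Z_k+\phi_k-\phi_{k+2}.
\]
The values $\nu_t$ in a block sum to less than $2$, and block $k+1$ exists only if $k\le N$. Consequently
\[
\sum_t\nu_t\ell_t\le2N+2\sum_k\ln Z_k+2(\phi_1+\phi_2).
\]
Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:load}(i)]
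The two claims and~\eqref{eq:xbar} give $5\,\E[N]-10\le\ln d+1+4\,\E[N]+2+4\ln\Delta$. Since $N$ is bounded, $\E[N]\le\ln d+4\ln\Delta+13$. Now apply~\eqref{eq:VN}.
\end{proof}

\subsection{The Load of an Arbitrary Set}\label{sec:red}

\begin{proof}[Proof of Theorem~\ref{thm:load}(ii)]
Let $L:=3+2\ln\Delta$. Call a row $i$ of $P$ \emph{unlucky} if at some step $t$ it is open and $1+H_i(1,t)>L$. In that case $M_{A_i}(1,t)\ge\Delta$. Since $P$ is fixed in advance, Lemmas~\ref{lem:mart} and~\ref{lem:ville} show that each of its rows is unlucky with probability at most $1/\Delta$. The values $v_{ij}$ over all rows of $P$ sum to at most $\Delta$. So unlucky rows contribute at most $1$ to $\E[V_j(P)]$.

Let $\nu'_t\le1$ be the contribution of the other rows at step $t$. As $\ip{A_i}{x}=H_i(1,t)$, the second and third terms of $p_{tj}$ give
\[
p_{tj}\ge\min\{1,\ \nu'_t\,(x_j+1/d)/L\}.
\]
At most one step has $p_{tj}=1$. Every other step multiplies $x_j+1/d$ by at least $1+\nu'_t/L\ge2^{\nu'_t/L}$. Therefore $\sum_t\nu'_t\le1+L\log_2(1+d\bar x_j)$. By~\eqref{eq:xbar} and Jensen's inequality, the expectation of this is at most $1+L\log_2(1+d)$.
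\end{proof}

\subsection{From Loads to Covering Integer Programs}\label{sec:reduce}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each variable $j$ and integer $k\ge0$, introduce a column $(j,k)$ of cost $2^kc_j$. Buying it adds $2^k$ to $z_j$. Columns are created only when first used.

Consider a constraint $\ip{a}{z}\ge1$ with $f$ nonzero coefficients. It becomes a request with a single row $i$, where $\pi_i:=\min_{j:a_j>0}c_j/a_j$ and
\[
A_{i,(j,k)}:=\begin{cases}\min\{1,2^ka_j\}&\text{if }1/f\le2^ka_j<2,\\0&\text{otherwise.}\end{cases}
\]
Condition~\eqref{eq:adm} holds by the choice of $\pi_i$. The row has at most $f\lceil\log_22f\rceil\le2f^2$ nonzero entries. Column $(j,k)$ appears only in constraints that involve $z_j$.

Run Algorithm~\ref{alg:main} on these requests. If the row is not open on arrival, the constraint is already satisfied. If it is open, we also add $\lceil1/a_j\rceil$ to the variable $z_j$ that attains $\pi_i$, without recording this in $X$. That satisfies the constraint at cost at most $2\pi_i$. By Lemma~\ref{lem:spend}, bills of $(2e^5+4)\pen_t$ cover the expected cost.

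Let $z^*$ be optimal for $P$, and let $X^*:=\{(j,k):2^k<8z^*_j\}$. Then $c(X^*)\le16\OPT(P)$. We check that $X^*$ handles each row $i$ of $P$. For $z^*_j\ge1$, let $k_j$ be the largest $k$ with $(j,k)\in X^*$, so that $2^{k_j}\ge4z^*_j$.
\begin{itemize}
\item If $2^{k_j}a_j\ge1$ for some $j$, then $2^ka_j\in[1,2)$ for some $0\le k\le k_j$. So $X^*$ contains a column with coefficient $1$, and this column lies outside every $X$ with $A_i(X)<1$.
\item Otherwise, note that $\sum_j2^{k_j}a_j\ge4$, and the terms smaller than $1/f$ add up to less than $1$. So $A_i(X^*)\ge3$, and $A_i(X^*\setminus X)\ge1$ whenever $A_i(X)<1$.
\end{itemize}
The second sum in~\eqref{eq:fit} is therefore empty. Both parts of the theorem follow from Theorem~\ref{thm:load} with $d=2d_P^2$ and $\Delta=\Delta_P$.
\end{proof}

\section{Byzantine Non-Metric Facility Location}\label{sec:fl}

\begin{proof}[Proof of Theorem~\ref{thm:fl}]
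Facilities of cost zero are opened at the start, and the columns are the other facilities. For a client $u$, let $\kappa:=\min_j(c_j+\dist(u,j))$, taken over all facilities. Let $0=r_0<\dots<r_k=\kappa$ list the numbers $0$ and $\kappa$ and the connection costs of $u$ that lie between them. The request of $u$ has one row for each $0\le i<k$. Its vector is the indicator of $\{j:\dist(u,j)\le r_i\}$, and its weight is $r_{i+1}-r_i$. The rows containing $j$ have total weight $\max\{0,\kappa-\dist(u,j)\}\le c_j$, so~\eqref{eq:adm} holds.

The penalty of this request is $\min\{\kappa,\dist(u,X_t)\}$. We can serve $u$ at no greater cost: either connect it to $X_t$, or open and use the facility that attains $\kappa$, without recording it in $X$. So bills of $(2e^5+3)\pen_t$ cover the expected cost.

A set $X^*$ handles every row that contains one of its facilities. The remaining rows of $u$ have total weight at most $\dist(u,X^*)$. The theorem now follows from~\eqref{eq:fit} and Theorem~\ref{thm:load} with $d=m$ and $\Delta=|P|$.
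\end{proof}

\section{Byzantine Covering with Box Constraints}\label{sec:box}

In this section we prove Theorem~\ref{thm:box}.

\subsection{Model and Notation}

A solution is now a set $X$ of columns, and row $i$ requires $A_i(X)\ge1$. Green rows arrive at independent uniform times in $(0,1]$. The adversary places the red rows in $(0,1]$. It may use everything that has happened so far, but not the arrival times of the green rows still to come. Let $X_t$ be the set bought strictly before \emph{time} $t$. The \emph{completion cost} of row $i$ is
\[
\kappa_i(X):=\min\{c(Q):A_i(X\cup Q)\ge1\}.
\]
It is nonincreasing in $X$.

A variable with a general upper bound $u$ can be split into $\lceil\log_2(u+1)\rceil$ binary variables, with multiplicities $1,2,4,\dots$ and a remainder. So the theorem extends to that case, with $d_P$ multiplied by this number.

\subsection{Algorithm}

Every unbought column $j$ has two weights $y_j$ and $x_j$, both initially zero. An unsatisfied row raises them by casting two vectors of \emph{votes}, $a$ and $a'$. The weights $y$ are rounded as they decay, and they serve the green rows. The weights $x$ are rounded as they grow, and they serve arbitrary rows. Let $L_i:=4+2\ln(2nd_i^2)$.

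\begin{algorithm}[h]
\caption{\textsc{DelayedRounding}}\label{alg:box}
\begin{algorithmic}[1]
\Statex \textbf{Between arrivals:} keep $t\,y_j(t)$ constant, and buy each unbought $j$ at Poisson rate $y_j(t)/t$.
\Statex \textbf{When a row $i$ with $A_i(X)<1$ arrives:}
\State Find a completion $Q$ with $c(Q)\le2\kappa_i(X)$, using Lemma~\ref{lem:knap}.
\State Let $K_i$ be the integer power of two in $(c(Q)/4,\,c(Q)/2]$.
\State For $\lambda\in[0,\infty]$ and $j\notin X$, define $a_j(\lambda):=\min\{c_j,K_i,\lambda A_{ij}\}$, where $\infty\cdot0=0$.
\State $a\gets a(\lambda)$ for the largest $\lambda$ with $\ip{y}{a(\lambda)}\le25K_i$.
\State $a'\gets a(\lambda')/L_i$ for the largest $\lambda'$ with $\ip{x}{a(\lambda')}\le L_iK_i$.
\State For $j\notin X$, increase $y_j$ by $\frac{a_j}{c_j}\big(y_j+\frac1{d_i}\big)$ and increase $x_j$ by $\frac{a'_j}{c_j}\big(x_j+\frac1{d_i}\big)$.
\State Buy each $j\notin X$ independently, with probability equal to the increase of $x_j$, capped at $1$.
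\State Buy $Q$, and buy every $j$ with $\max\{x_j,y_j\}\ge1$.
\end{algorithmic}
\end{algorithm}

Bought columns receive no votes. The purchases between consecutive arrival times $s<t$ can be simulated at time $t$, by buying $j$ with probability $1-\exp(y_j(t)-y_j(s))$. We set $K_i=0$ for a row that arrives satisfied. Then on arrival we always have
\begin{equation}\label{eq:K}
\kappa_i(X)/4\le K_i\le\kappa_i(X),
\end{equation}
and every unbought column has $x_j,y_j<1$. Row $i$ is billed $34K_i$.

\subsection{Analysis}

\begin{lemma}\label{lem:boxcost}
The expected cost of Algorithm~\ref{alg:box} is at most $34\,\E[\sum_iK_i]$.
\end{lemma}
\begin{proof}
The completion $Q$ costs at most $4K_i$.

Row $i$ increases $\sum_{j\notin X}c_jy_j$ by at most $25K_i+K_i$. Between arrivals this sum decays at exactly the rate at which the Poisson purchases spend in expectation. A purchase caused by $y_j\ge1$ lowers the sum by at least its cost. So these two kinds of purchases cost at most $26\,\E[\sum_iK_i]$ in expectation.

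Row $i$ increases $\sum_jc_jx_j$ by at most $2K_i$. The total of these increases bounds the expected cost of line~7. It also bounds the cost of the purchases caused by $x_j\ge1$. In all we get $4+26+2+2=34$.
\end{proof}

Fix a set $P$ and an optimal solution $X^*$ for it. Write $d=d_P$ and $\Delta=\Delta_P$. Let $a^i$ and $a'^i$ be the votes of row $i$, which are zero if it arrives satisfied. No column can receive many votes from $P$.

\begin{lemma}\label{lem:votes}
For every column $j$, we always have $\sum_{i\in P}a'^i_j\le c_j(1+\log_2(1+d))$. If $P$ is green, then also $\E[\sum_{i\in P}a^i_j]\le c_j(2+\log_2(1+d\Delta))$.
\end{lemma}
\begin{proof}
Each vote is at most $c_j$. A vote $a'_j$ from $P$ multiplies $x_j+1/d$ by at least $1+a'_j/c_j\ge2^{a'_j/c_j}$. This quantity never decreases. It starts at $1/d$ and is less than $1+1/d$ before the last nonzero vote. This proves the first bound.

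Now let $P$ be green. In expectation, at most one row of $P$ with $A_{ij}>0$ arrives before time $1/\Delta$. The quantity $t\,y_j(t)+1/(d\Delta)$ never decreases while $j$ is unbought, and each later vote from $P$ multiplies it by at least $2^{a_j/c_j}$. It starts at $1/(d\Delta)$ and is less than $1+1/(d\Delta)$ before the last nonzero vote. The second bound follows.
\end{proof}

It remains to show that the rows of $P$ give enough of their votes to $X^*$. Fix $i\in P$. For $K>0$ and a set $X$ with $\kappa_i(X)\ge K$, let $\lambda^*(K,X)$ be the smallest $\lambda$ such that
\[
\sum_{j\in X^*\setminus X}\min\{c_j,\lambda A_{ij}\}=K/2.
\]
It exists because $X^*$ satisfies row $i$, so the left side is at least $\kappa_i(X)$ for large $\lambda$. For fixed $K$, it is nondecreasing in $X$. The following exchange argument shows that the columns bought outside $X^*$ have little value at this price.

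\begin{lemma}\label{lem:exchange}
If $\kappa_i(X)\ge K$, then some subset of the coefficients of row $i$ has a sum $\rho$ with
\[
A_i(X\setminus X^*)<\rho\le\frac{K}{2\lambda^*(K,X)}.
\]
\end{lemma}
\begin{proof}
Write $\lambda^*=\lambda^*(K,X)$. Let $C:=\{j\in X^*\setminus X:c_j\le\lambda^*A_{ij}\}$ and $\rho:=A_i(X^*\setminus(X\cup C))$. By the definition of $\lambda^*$ we have $c(C)+\lambda^*\rho=K/2$, which gives the upper bound. Since $c(C)<\kappa_i(X)$, the set $X\cup C$ does not satisfy the row. Hence
\[
A_i(X\setminus X^*)+A_i(X\cap X^*)+A_i(C)<1\le A_i(X^*)=A_i(X\cap X^*)+A_i(C)+\rho.\qedhere
\]
\end{proof}

Suppose row $i$ arrives unsatisfied, and put $\lambda^*=\lambda^*(K_i,X)$. The entries of $a(\lambda^*)$ on $X^*\setminus X$ sum to exactly $K_i/2$, since the cap $K_i$ has no effect on them. If $\lambda\ge\lambda^*$, then $a^i(X^*)\ge K_i/2$. If $\lambda<\lambda^*$, then $\ip{y}{a(\lambda^*)}>25K_i$, and the columns of $X^*$ account for at most $K_i/2$ of this. The same reasoning applies to $\lambda'$. So
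\begin{align}
a^i(X^*)\ge\frac{K_i}2&\qquad\text{or}\qquad\sum_{j\notin X\cup X^*}y_j\min\{K_i,\lambda^*A_{ij}\}\ge24K_i,\label{eq:alty}\\
a'^i(X^*)\ge\frac{K_i}{2L_i}&\qquad\text{or}\qquad\sum_{j\notin X\cup X^*}x_j\min\{K_i,\lambda^*A_{ij}\}\ge(L_i-1)K_i.\label{eq:altx}
\end{align}
The next two lemmas control the second alternative in each line.

\begin{lemma}\label{lem:boxgreen}
If $i\in P$ is green, then $\E[K_i]\le4\,\E[a^i(X^*)]$.
\end{lemma}
\begin{proof}
Consider the run in which row $i$ is withheld until the end and all other randomness is unchanged. It agrees with the real run before the arrival time $t_i$ of row $i$, and $t_i$ is uniform and independent of it. Below, $X_t$ and $y(t)$ refer to the withheld run just before time $t$.

For each integer power of two $K$, let $T_K$ be the length of the initial time interval on which $\kappa_i(X_t)\ge K$. On this interval define
\[
\zeta_K(t):=\sum_{j\notin X_t\cup X^*}y_j(t)\min\{K,\lambda^*(K,X_t)A_{ij}\},
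\]
and let $\zeta_K(t):=0$ afterwards. Let $\mathcal B$ be the set of pairs $(t,j)$ such that $j\notin X^*$ is a Poisson purchase at a time $t$ with $\kappa_i(X_t)\ge K$. Column $j$ is bought at rate $y_j(t)/t$, so
\[
\E\int_0^1\zeta_K(t)\,dt=\E\sum_{(t,j)\in\mathcal B}t\cdot\min\{K,\lambda^*(K,X_t)A_{ij}\}.
\]

We bound the sum on the right in every run. Each time $t$ in it is at most $T_K$. Let $X$ be the set bought just before the last purchase in $\mathcal B$. For that purchase the minimum is at most $K$. All earlier purchases in $\mathcal B$ belong to $X\setminus X^*$, and their prices are at most $\lambda^*(K,X)$. By Lemma~\ref{lem:exchange}, their minima add up to at most $K/2$. So the sum is at most $\frac32KT_K$.

The powers of two up to $\kappa$ add up to at most $2\kappa$. Hence $\sum_KKT_K\le2\int_0^1\kappa_i(X_t)\,dt$. Together with~\eqref{eq:K}, this gives
\[
\E\Big[\sum_K\zeta_K(t_i)\Big]\le3\,\E[\kappa_i(X_{t_i})]\le12\,\E[K_i].
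\]
By~\eqref{eq:alty}, we have $K_i\le2a^i(X^*)+\frac1{24}\sum_K\zeta_K(t_i)$. Take expectations and rearrange, using that $K_i\le c(X^*)$ is bounded.
\end{proof}

\begin{lemma}\label{lem:boxred}
For every $i\in P$, we have $K_i\le2L_i\,a'^i(X^*)$ with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
Suppose the inequality fails. Then the second alternative of~\eqref{eq:altx} holds when row $i$ arrives. Take $\rho$ from Lemma~\ref{lem:exchange}, and let $\tau$ be the power of two in $[\rho,2\rho)$. Define $\alpha^\tau_j:=\min\{1,A_{ij}/\tau\}$ for $j\notin X^*$, and $\alpha^\tau_j:=0$ for $j\in X^*$. Since $A_i(X\setminus X^*)<\tau<K_i/\lambda^*$, we have
\[
\alpha^\tau(X)<1\qquad\text{and}\qquad\sum_{j\notin X}\alpha^\tau_jx_j\ge L_i-1.
\]
For an unbought column, $x_j$ is the sum of its purchase probabilities in line~7. So the supermartingale of Lemma~\ref{lem:mart}, formed from $\alpha^\tau$ and these probabilities, has reached $e^{L_i/2-2}=2nd_i^2$. For each fixed $\tau$, this has probability at most $1/(2nd_i^2)$ by Lemma~\ref{lem:ville}.

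Finally, $\rho$ lies in $[A_{ij},d_iA_{ij}]$, where $A_{ij}$ is the largest coefficient in its subset. So $\tau$ belongs to a fixed set of at most $d_i\lceil\log_22d_i\rceil\le2d_i^2$ values. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Every row is satisfied on arrival, and the bills cover the expected cost by Lemma~\ref{lem:boxcost}. If $P$ is green, Lemmas~\ref{lem:boxgreen} and~\ref{lem:votes} give
\[
\E\Big[\sum_{i\in P}K_i\Big]\le4\,(2+\log_2(1+d\Delta))\cdot c(X^*).
\]
For general $P$, recall that $K_i\le c(X^*)$. So the rows for which the inequality of Lemma~\ref{lem:boxred} fails contribute at most $c(X^*)$ to the expected sum. By Lemma~\ref{lem:votes}, the other rows contribute at most $2\,(4+2\ln(2nd^2))(1+\log_2(1+d))\cdot c(X^*)$.
\end{proof}

\appendix

\section{Useful Prior Results}

\begin{lemma}[Ville's Inequality]\label{lem:ville}
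If $(M_t)$ is a nonnegative supermartingale that starts at $1$, then $\Pr[\sup_tM_t\ge\theta]\le1/\theta$ for all $\theta\ge1$. Consequently $\E[\ln\sup_tM_t]\le1$.
\end{lemma}

\begin{lemma}[Minimum Knapsack; see, e.g., \cite{CFLP00}]\label{lem:knap}
Given items with nonnegative costs and sizes, and a demand that can be met, one can find in polynomial time a set that meets the demand at no more than twice the minimum cost.
\end{lemma}

\begin{theorem}[{Levin~\cite[Theorem~1.1]{Lev26}}]\label{thm:levin}
For all sufficiently large $n$ and all $m$ with $(\log n)^2\le m\le2^n$, every randomized algorithm for online set cover with $n$ requested elements and $m$ sets has competitive ratio $\Omega\big(\frac{\log m\log n}{\log\log m+\log\log n}\big)$.
\end{theorem}

\section{Tightness of the Two Factors}\label{app:lower}

Suppose an algorithm has expected cost at most $\beta_1\OPT(\cG)+\beta_2\OPT(\cR)$ on all instances with $d,\Delta\le n$. Taking $\cG=\emptyset$, and $m=n$ in Theorem~\ref{thm:levin}, gives $\beta_2=\Omega(\log^2n/\log\log n)$.

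The bound $\beta_1=\Omega(\log n)$ is the random-order lower bound of~\cite{GKL21}. We include a short proof. Take $\cR=\emptyset$ and $n$ unit-cost columns in a hidden uniformly random ranking. Let row $i$ consist of the first $i$ columns, so that $\OPT(\cG)=1$. By deferring purchases, we may assume that the algorithm buys only when an unsatisfied row arrives, and then buys exactly one column of that row.

Let $k$ be the smallest rank of a bought column, with $k=n+1$ initially. The unsatisfied rows are $1,\dots,k-1$, and the next of them to arrive is a uniformly random row $i$ among these. All rows seen so far contain the first $i$ columns. By symmetry, the column bought next has a rank $k'$ that is uniform in $\{1,\dots,i\}$. So
\[
\E[\ln(k/k')]=\E[\ln(k/i)]+\E[\ln(i/k')]\le(1+\ln2)+1<3.
\]
The run ends with $k=1$. By optional stopping, the expected number of purchases is at least $\frac13\ln n$.

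\end{document}
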